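# The Exact Order of ReLU Approximation of Smooth Functionals in Input Dimension, Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case uniform error of ReLU networks on $m$ times differentiable functionals with coordinatewise decay. Let $a_d=w_ds_d$ be the product of the directional sensitivity and the score envelope of the $d$-th coordinate. For polynomial decay, and for $a_d\asymp\exp(-\lambda d^\rho)$ with $0<\rho\le1$, we obtain the exact order for every input dimension $D$, every width $W$, and every depth $M$ above an absolute constant. It is the sum of a capacity term, a truncation term, and a width term that no increase in depth can remove. For $\rho>1$, the bounds match up to a bounded shift of $W$ in the width term. Under generalized exponential decay, the bounds of Jiao (2026) differ by a factor $D_0^m$, where $D_0$ is the effective dimension. For every $\rho>0$, we show that the correct factor is $D_0^{\max(1,m/2)}$, and that the smallest width attaining it is asymptotic to $m^{1/\rho}D_0$. The earlier construction used width exponential in $D_0$.

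## 1 Introduction

Nonlinear regression on curves requires the approximation of functionals of infinitely many variables. A neural network usually receives such an input through finitely many basis scores, where the basis is either fixed or learned [16]. Song et al. [13] gave approximation rates for smooth functionals. Lanthaler and Stuart [7] proved exponential lower bounds on the network size when the input set contains an infinite-dimensional cube with polynomially decaying sides. Liu and Shen [8] obtained matching bounds for Hölder maps that factor through fixed finite-dimensional spaces.

We work in the model of Jiao [4]. The $d$-th score is bounded by $s_d$, and each of up to $m$ derivatives in the $d$-th direction contributes a factor $w_d$. Put
$$a_d=w_ds_d,\qquad H(D)=\sum_{d>D}a_d,\qquad \Psi(D)=\sum_{d\le D}\log(1/a_d).$$
For a width–depth budget $\mathcal A$, Jiao defines an effective dimension $D_0$ and the scale $\eta=\exp[-\{\log\mathcal A^2+\Psi(D_0)\}/D_0]$. Under generalized exponential decay, his results place the error between $\eta^m$ and $D_0^m\eta^m$. The width of his networks contains a factor $3^{D_0}$.

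More is known in fixed dimension. Following Yarotsky [17] and Lu et al. [9], Nagler [12] obtained the optimal width–depth rate on Hölder balls, with constants bounded polynomially in the dimension. Here the effective dimension grows with the budget, so its exact power is part of the rate. The closest result on this power is due to Krieg [6], who studied recovery from point values on $[0,1]^k$. He found the factor $k^{m/2}$ for even $m$ and the factor $k$ for $m=1$. For odd $m\ge3$, his bounds differ by $\sqrt k$.

These results leave open the order of the error in Jiao's model, and how far depth can replace width. We answer both questions. For $a_d\asymp d^{-\beta}$ with $\beta>1$, the worst-case error is of exact order
$$\frac1{(\log WM)^{m(\beta-1)}}+\frac1{W^{\beta-1}(\log 2W)^{(m-1)(\beta-1)}}+\frac1{D^{\beta-1}}. \tag{1.1}$$
Under generalized exponential decay there is an analogous formula whose first term is $D_0^{\max(1,m/2)}\eta^m$. This improves the lower bound of [4] for every $m$, and its upper bound for every $m\ge2$.

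It is well known that a first layer narrower than the input ignores some directions; see, for example, [14]. The middle term in (1.1) measures this loss exactly. For $m\ge2$, it is of smaller order than the loss from keeping the first $W$ scores, because the first layer can be adapted to the target.

Section 2 fixes the function and network classes. Section 3 gives bounds for arbitrary summable sequences and then the exact orders. Section 4 concludes, and the appendix contains the proofs.

## 2 Preliminaries

### 2.1 Basis Representation and Reparametrization

Write $X=\sum_d\xi_d\nu_d$ in an orthonormal basis of a separable Hilbert space $\mathcal H$, with scores in $\Omega=\prod_d[-s_d,s_d]\subset\ell^2$. The class $\mathcal C^m(\Omega,\boldsymbol w)$ of [4] is defined by the bounds
$$|\partial^\alpha f|\le C_0\prod_dw_d^{\alpha_d}\quad\text{on }\Omega,\qquad 1\le|\alpha|\le m.$$
Errors are proportional to $C_0$, so we take $C_0=1$. The substitution $x_d=w_d\xi_d$ maps $\Omega$ onto
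$$K=\prod_{d\ge1}[-a_d,a_d].$$

Throughout, $(a_d)$ is positive and non-increasing, and $A=\sum_da_d<\infty$. We set $H(d)=A$ for $d\le0$. Write $x^{(k)}=(x_1,\dots,x_k,0,\dots)$ and $K_k=\{x^{(k)}:x\in K\}$, and let $\|\cdot\|$ be the supremum norm.

For $j\ge1$, let $\mathcal C^j$ consist of the continuous functions on $K\subset\ell^1$ whose partial derivatives of orders $1,\dots,j$ are continuous and bounded by one. Such functions satisfy $|g(x)-g(x^{(D)})|\le H(D)$. All our lower bounds use infinitely differentiable functions of finitely many scores. Requiring Fréchet differentiability on all of $\mathcal H$, as in Assumption 1 of [4], therefore changes none of the results.

### 2.2 Network Construction

Let $\mathcal F(D,W,M)$ be the class of fully connected ReLU networks with inputs $x_1,\dots,x_D$ and at most $M$ hidden layers, each with at most $W$ units. The weights are unrestricted, and there are no skip connections. We study
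$$\mathcal E(D,W,M)=\sup_{f\in\mathcal C^m}\ \inf_{\phi\in\mathcal F(D,W,M)}\|f-\phi\|.$$
This quantity is non-increasing in each argument and is at most $A$.

Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $m$ and $A$. Under Assumption 1 below, they may depend on the sequence $(a_d)$. The symbol $C_*\ge2$ denotes a fixed absolute integer.

## 3 Error Analysis

### 3.1 Coordinatewise decay

For $N\ge2$ and $j\ge1$, define
$$\eta_k(N)=\exp\Big[-\frac{\log N+\Psi(k)}k\Big],\qquad \eta(N)=\max_{k\ge1}\eta_k(N),\qquad \mu_j=\max(1,j/2).$$
The maximum is attained at $k_*(N)=\#\{d:a_d>\eta(N)\}$. The exact orders will be proved under the following assumption, which is not needed in Section 3.2.

**Assumption 1.** One of the following holds.

- (Exp) $a_d\asymp\exp(-\lambda d^\rho)$ for some $\lambda,\rho>0$.
- (Poly) $a_d\asymp d^{-\beta}$ for some $\beta>1$.

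Set $e_0(N)=1$ and, for $j\ge1$,
$$e_j(N)=\begin{cases}(\log N)^{\mu_j/(\rho+1)}\,\eta(N)^j&\text{under (Exp)},\\ (\log N)^{-j(\beta-1)}&\text{under (Poly)}.\end{cases}$$

The effective dimension of [4], at $N=\mathcal A^2$, is $D_0=\max\{d:a_d\ge2\eta_d(N)\}$. Under (Exp), Lemma 1 gives $D_0\sim k_*(N)\asymp(\log N)^{1/(\rho+1)}$ and
$$e_m(N)\asymp D_0^{\max(1,m/2)}\exp\Big[-\frac m{D_0}\{\log N+\Psi(D_0)\}\Big]. \tag{3.1}$$
For $\rho\le1$ it also gives, with $t=\log N$,
$$e_m(N)\asymp t^{\frac{\mu_m}{\rho+1}}\exp\big(-mc_\rho t^{\frac\rho{\rho+1}}\big),\qquad c_\rho=\lambda^{\frac1{\rho+1}}\Big(\frac{\rho+1}\rho\Big)^{\frac\rho{\rho+1}}. \tag{3.2}$$

### 3.2 Approximation framework

On a $k$-dimensional grid of mesh $h$, a Taylor expansion gains a factor $kh$ from each derivative. Multilinear interpolation cancels the first-order terms and gains $kh^2$ from each pair of derivatives. This is the mechanism of Krieg's recursion [6, Lemma 3]. We turn it into an explicit local formula. For odd orders we add a difference-quotient step of Landau–Kolmogorov type, which requires finer partitions of the short coordinate intervals.

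Fix $k\ge1$ and $0<h\le1$. For $d\le k$, divide $[-a_d,a_d]$ into $L_d$ equal intervals in one of two ways:
$$\begin{array}{lll}\text{coarse grid:}&L_d=\lceil2a_d/h\rceil,&\kappa_j=k^{\lceil j/2\rceil};\\[2pt] \text{refined grid:}&L_d=\lceil2\max(a_d/h,\sqrt k)\rceil,&\kappa_j=k^{\mu_j}.\end{array}$$
In both cases put
$$\kappa_0=1,\qquad L=\max_{d\le k}L_d,\qquad G=\prod_{d\le k}(L_d+1),\qquad \Delta_j=\sum_{i=0}^j\kappa_ih^iH(k)^{j-i}.$$
Let $\Pi g$ be the piecewise multilinear interpolant of $g|_{K_k}$ at the $G$ grid points, regarded as a function on $K$.

**Proposition 1.** Let $1\le j\le m$ and $D\ge1$. There is a linear operator
$$U_jg(x)=\sum_{i=1}^{J}\omega_i(x)\,(\Pi\partial^{\alpha_i}g)(\tau_ix),\qquad J\le C(kD)^j,\quad|\alpha_i|<j, \tag{3.3}$$
such that $\|g-U_jg\|\le C\Delta_j+H(D)$ for all $g\in\mathcal C^j$. Each $\omega_i$ is a product of at most $j$ factors. Each factor depends on a single variable $x_d/a_d$, is bounded by $C$, and is $CL$-Lipschitz in that variable. Each $\tau_i:K\to K$ changes at most one coordinate, by a $1$-Lipschitz affine map of that coordinate.

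A network can evaluate (3.3) using only a bounded number of units per layer beyond those that store the input.

**Theorem 1.** For either grid, suppose that $W\ge D+C_*$, $M\ge C_*$, and
$$WM\ge(2^kD)^C\big\{\sqrt G\log^2(2G)+h^{-C}\big\}, \tag{3.4}$$
where $C=C(m,A)$ is sufficiently large. Then $\mathcal E(D,W,M)\lesssim\Delta_m+H(D)$.

The next bound adds a power of the dimension and a tail term to [4, Theorem 2]. It needs no admissibility condition on $k$.

**Theorem 2.** Let $N\ge2$ be an integer, and let $\mathcal F$ be any class of functions on $K$ with pseudo-dimension less than $N$. Then
$$\sup_{f\in\mathcal C^m}\inf_{\phi\in\mathcal F}\|f-\phi\|\gtrsim\sup_{k\ge1}k^{\mu_m}\eta_k(N)^m+H(\lceil16\log N\rceil)^m.$$

**Remark 1.** The tail term cannot be omitted from a general upper bound. Take $a_d=1/\{d\log^2(d+1)\}$ and $t=\log\mathcal A^2$. Then $D_0\asymp t$ and $(D_0\eta_{D_0})^m\lesssim(\log t)^{-2m}$. However, Theorem 2 gives error $\gtrsim(\log t)^{-m}$ for every class of pseudo-dimension $e^{O(t)}$. Thus [4, Theorem 1] should be read with the condition $H(D_0)\lesssim D_0\eta_{D_0}$. This condition is implicit in the balancing step of its proof, and it holds under Assumption 1.

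### 3.3 Approximation Error Analysis under Generalized Exponential and Polynomial Decay

Let $n_W=2+H(W)/a_W$. This number is of order $W$ under (Poly), and of order $W^{1-\rho}$ under (Exp) with $\rho\le1$. Our main result is the following.

**Theorem 3.** Let $m\ge1$. The following estimates hold uniformly over all $D\ge1$, $W\ge1$ and $M\ge C_*$.

(i) Under (Poly), or under (Exp) with $0<\rho\le1$,
$$\mathcal E(D,W,M)\asymp e_m(W^2M^2)+H(W)\,e_{m-1}(n_W)+H(D). \tag{3.5}$$

(ii) Under (Exp) with $\rho>1$,
$$e_m(W^2M^2)+H(W+1)+H(D)\lesssim\mathcal E(D,W,M)\lesssim e_m(W^2M^2)+H(W-C_*)+H(D).$$

Under (Poly), (3.5) is (1.1). For $a_d\asymp e^{-\lambda d}$ and $t=\log(W^2M^2)$, it reads
$$\mathcal E(D,W,M)\asymp t^{\max(2,m)/4}e^{-m\sqrt{2\lambda t}}+e^{-\lambda W}+e^{-\lambda D}.$$

The lower bound for the middle term uses only that the approximant is a function of $W$ linear forms of the input. It therefore holds for every activation function and depth, and for models that learn $W$ basis functions from the target.

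**Corollary 1.** Assume (Exp) with any $\rho>0$, and fix $\epsilon\in(0,1)$. Let $N=W^2M^2\to\infty$ with $M\ge C_*$, and compute $D_0$ at $N$.

- If $\min(D,W)\ge(1+\epsilon)m^{1/\rho}D_0$, then $\mathcal E(D,W,M)$ has the exact order (3.1).
- If $\min(D,W)\le(1-\epsilon)m^{1/\rho}D_0$, then $\mathcal E(D,W,M)/e_m(N)\to\infty$.

The corollary follows from Theorem 3 and Lemma 1, because $\log(1/H(d))\sim\lambda d^\rho$, $\log(1/e_m(N))\sim m\lambda D_0^\rho$, and $e_{m-1}(n_W)=W^{-o(1)}$.

## 4 Conclusion

The approximation error has three sources: the number of scores supplied, the number of linear features the first layer can retain, and the capacity $W^2M^2$. We have determined all three up to constants for polynomial, stretched-exponential and exponential decay. For super-exponential decay, the capacity and truncation terms are exact, while the width term is determined up to a bounded number of units. Theorems 1 and 2 apply to every summable sequence, but we do not claim that they match outside Assumption 1. As in [4], the weights are unrestricted, so statistical consequences would require a separate analysis.

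## Appendix

The auxiliary Lemmas 1–6 are stated at the end. Their proofs do not use the theorems.

### Proof of Proposition 1

**Step 1 (Expansion of the interpolation error).** We first work on $K_k$. Let $h_d=2a_d/L_d\le h$, and let $\Pi_d$ be piecewise linear interpolation in the $d$-th coordinate. Equivalently, $\Pi_d$ replaces $x_d$ by a random adjacent node $Z$ with mean $x_d$ and takes the expectation. Thus $\Pi_{<d}=\Pi_1\cdots\Pi_{d-1}$ has norm one, $\Pi_{<1}=I$, and $\Pi_{<k+1}=\Pi$.

Let $\vartheta\in[0,1]$ be the relative position of $x_d$ in its interval. For $l\ge2$, put
$$c_{d,l}(x_d)=-\frac{\mathbb E(Z-x_d)^l}{l!}=-\frac{h_d^l}{l!}\big\{(1-\vartheta)(-\vartheta)^l+\vartheta(1-\vartheta)^l\big\}.$$
This function vanishes at the nodes, is bounded by $h_d^l$, and is $Ch_d^lL_d$-Lipschitz in $x_d/a_d$.

For $g\in\mathcal C^j$, Taylor's formula in $x_d$ shows that $(I-\Pi_d)g$ differs from $\sum_{l=2}^{j-1}c_{d,l}\partial_d^lg$ by at most $h^j$. Moreover, $\Pi_{<b}-\Pi=\sum_{d=b}^k\Pi_{<d}(I-\Pi_d)$, and multiplication by $c_{d,l}$ commutes with $\Pi_{<d}$. Hence, for $1\le b\le k$,
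$$\Big\|\Pi_{<b}g-\Pi g-\sum_{d=b}^k\sum_{l=2}^{j-1}c_{d,l}\,\Pi_{<d}\partial_d^lg\Big\|\le kh^j. \tag{A.1}$$

We construct operators $Q_{j,b}$ such that
$$\|\Pi_{<b}g-Q_{j,b}g\|\le C\kappa_jh^j\qquad(g\in\mathcal C^j). \tag{A.2}$$
By (A.1), $Q_{1,b}=Q_{2,b}=\Pi$ has this property.

**Step 2 (Order three).** Put $r_d=\min(\sqrt kh,a_d)$, and let $\tau_d^\pm$ replace $x_d$ by $(1-r_d/a_d)x_d\pm r_d$. These two values are the endpoints of a subinterval of $[-a_d,a_d]$ that has length $2r_d$ and contains $x_d$. The operator
$$\nabla_dg=\frac{g\circ\tau_d^+-g\circ\tau_d^-}{2r_d}$$
has norm at most $1/r_d$ and commutes with $\Pi_{<d}$.

For $g\in\mathcal C^3$, we have $\|\partial_d^2g-\nabla_d\partial_dg\|\le2r_d$. Applying (A.1) to $\partial_dg\in\mathcal C^2$ therefore gives
$$\|\Pi_{<d}\partial_d^2g-\nabla_d\Pi\partial_dg\|\le2r_d+kh^2/r_d.$$
Define $Q_{3,b}g=\Pi g+\sum_{d=b}^kc_{d,2}\nabla_d\Pi\partial_dg$. Its error in (A.2) is at most
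$$kh^3+2k^{3/2}h^3+kh^3\sum_{d\le k}h_d/r_d.$$
On either grid $h_d/r_d\le2$, and on the refined grid $h_d/r_d\le k^{-1/2}$. This proves (A.2) for $j=3$.

**Step 3 (Higher orders).** For $j\ge4$, define recursively
$$Q_{j,b}g=\Pi g+\sum_{d=b}^k\sum_{l=2}^{j-1}c_{d,l}\,Q_{j-l,d}\partial_d^lg.$$
By (A.1) and induction, the error is at most $kh^j+Ckh^j\sum_{l=2}^{j-1}\kappa_{j-l}$. Since $k\kappa_{j-l}\le k\kappa_{j-2}=\kappa_j$, this proves (A.2).

Expanding the recursion writes $Q_{j,b}g$ as at most $Ck^j$ terms of the form in (3.3). Each has at most $j/2$ factors, of type $c_{d,l}$ or $\pm c_{d,2}/(2r_d)$. These have the stated bounds because $h_d^2/r_d\le2$.

**Step 4 (Remaining coordinates).** Set
$$U_jg=\sum_\gamma\frac{x^\gamma}{\gamma!}\,Q_{j-|\gamma|,1}\big(\partial^\gamma g|_{K_k}\big),$$
where $\gamma$ ranges over the multi-indices with $|\gamma|<j$ supported in $\{k+1,\dots,D\}$. If $D\le k$, only $\gamma=0$ occurs.

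Truncation at $\max(k,D)$ costs at most $H(D)$. The Taylor remainder about $x^{(k)}$ is at most $H(k)^j$. Finally, $\sum_{|\gamma|=s}|x^\gamma|/\gamma!\le H(k)^s$. Together with (A.2), these estimates give the error bound. There are at most $D^s$ indices with $|\gamma|=s$, which gives the bound on $J$. ∎

### Proof of Theorem 1

For $B\ge2$, a *$(B,G)$-term* on $[-1,1]^q$ is a function $\omega(y)T(\iota(y))$, taken to be zero where $\omega=0$, with the following properties.

- The weight $\omega$ is a product of at most $B$ functions of single coordinates, each $B$-Lipschitz with values in $[0,1]$.
- The index $\iota$ is a sum of continuous piecewise linear functions of single coordinates, with at most $B$ pieces in total. It lies in $\{0,\dots,G-1\}$ wherever $\omega\ne0$.
- The table $T$ maps $\{0,\dots,G-1\}$ into $[-B,B]$.

The output bias can absorb $f(0)$, so assume $f(0)=0$. Then $\|f\|\le A$.

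As in [17], we group the hat functions of the grid by residues modulo three. For $p\in\{0,1,2\}$, let $\Lambda_{d,p}$ be the sum of the hats in coordinate $d$ whose index is congruent to $p$. These hats have disjoint closed supports. Hence there is a continuous function $\iota_{d,p}$, linear between nodes, that equals $i$ on the support of the $i$-th hat whenever $i\equiv p$. If $T_g$ lists the grid values of $g$, then everywhere on $K$,
$$\Pi g(x)=\sum_{\boldsymbol p\in\{0,1,2\}^k}\Big\{\prod_{d\le k}\Lambda_{d,p_d}(x_d)\Big\}\,T_g\Big(\sum_{d\le k}\iota_{d,p_d}(x_d)\prod_{d'<d}(L_{d'}+1)\Big).$$

Insert this identity into (3.3). Split each factor of $\omega_i$ into its positive and negative parts, and move signs and constants into the tables. Since $L\le Ck/h$, we obtain
$$U_mf\ \text{ is a sum of at most }C3^k(kD)^m\ \ (B,G)\text{-terms},\qquad B=Ck^2/h, \tag{A.3}$$
in the variables $y_d=x_d/a_d$. This remains true when some variables are set to zero.

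Proposition 1 gives $|f(x)-(U_mf)(x^{(D)})|\le C\Delta_m+2H(D)$. Now apply Lemma 4 with $q=D$ and $\delta=h^m\le\Delta_m$. Its size condition follows from (3.4) and (A.3). ∎

### Proof of Theorem 2

Take $r$, $z_i$ and $\varphi_i$ from Lemma 5(a) or (c), or from Lemma 5(b) if $m=1$. Since $r\le A$ and the supports are disjoint on $K_k$, every function $cr^m\sum_{i\le N}\pm\varphi_i$ belongs to $\mathcal C^m$ for a suitable $c>0$.

If the worst-case error were less than $cr^m$, then $\mathcal F$ would realize all sign patterns on $z_1,\dots,z_N$. This contradicts the bound on its pseudo-dimension. Parts (a) and (b) give the first term. Part (c), with $k\to\infty$, gives the second. ∎

### Proof of Theorem 3

Put $N=W^2M^2$. By monotonicity and the bound $\mathcal E\le A$, it suffices to prove the upper bounds for large $W$, the capacity lower bound for large $N$, and the width lower bound for large $W$. We prove the estimates in (ii) for all $\rho\ge1$. For $\rho=1$ they are equivalent to (3.5).

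**Step 1 (Upper bound by truncation).** Choose $k$, $h$, the grid and $D_N$ by Lemma 2, with $b$ sufficiently large. By (A.7), condition (3.4) holds for every input dimension up to $D_N$. Theorem 1, with input dimension $\min(D,D_N,W-C_*)$, gives
$$\mathcal E(D,W,M)\lesssim e_m(N)+H(D)+H(W-C_*).$$
The last term can be omitted if $W-C_*\ge\min(D,D_N)$. This proves the upper bound in that case, and also whenever $\rho\ge1$ or $m=1$.

**Step 2 (Upper bound by compression of the tail).** It remains to treat $m\ge2$ and $W-C_*<\min(D,D_N)$, under (Poly) or with $\rho<1$. Put $n=\lfloor W/2\rfloor$ in the first case and $n=\lfloor W^{1-\rho}\rfloor$ in the second. Let $p=W-n-C_*$. Then $n\asymp n_W$ and $H(p)\asymp H(W)$.

Let $f\in\mathcal C^m$ with $f(0)=0$. Taylor's formula gives
$$\Big|f(x)-f(x^{(p)})-\sum_{p<d\le D}x_d\,\partial_df(x^{(p)})\Big|\le H(D)+H(p)^2.$$

Apply Proposition 1 with $j=m-1$, using the parameters of Lemma 2 at budget $n$. Expand $\Pi$ in tensor products of hats. By (A.7), this produces at most $n$ functions $\Theta_i$, independent of $d$, with
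$$\Big\|\partial_df-\sum_ib_{d,i}\Theta_i\Big\|\lesssim e_{m-1}(n).$$
The coefficients $b_{d,i}$ are values of derivatives of $f$ of orders $1,\dots,m-1$, so $|b_{d,i}|\le1$.

Define the linear forms $\ell_i(x)=\sum_{p<d\le D}b_{d,i}x_d$, which are bounded by $A$. Let $U_m$ use the parameters of Lemma 2 at budget $N$, and put
$$F(x)=(U_mf)(x^{(p)})+\sum_i\Theta_i(x^{(p)})\,\ell_i(x).$$
Then
$$\|f-F\|\lesssim e_m(N)+H(p)e_{m-1}(n)+H(p)^2+H(D).$$
Since $H(p)\le W^{-c}$ and $e_{m-1}(n)=W^{-o(1)}$, the right side is bounded by a multiple of the right side of (3.5).

The function $F$ depends on at most $p+n=W-C_*$ linear forms, namely $x_d/a_d$ for $d\le p$ and $\ell_i/A$. Splitting the signed factors writes each $\Theta_i\ell_i$ as at most $2^m$ $(CW,1)$-terms. Since $W<D_N+C_*$, (A.3) shows that the size condition of Lemma 4, with $\delta=h^m$, again follows from (3.4) with $D=D_N$ and a larger constant. This holds by (A.7) when $b$ is large. The upper bound follows.

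**Step 3 (Truncation and capacity lower bounds).** The targets $\sum_{D<d\le D'}x_d$, with $D'\to\infty$, show that $\mathcal E\ge H(D)$.

We next record a consequence of Lemmas 1 and 5. Let $0\le j\le m$, and let $N'$ be a large integer. There are $k\le C\log N'$, points $z_1,\dots,z_{N'}\in K_k$, and smooth functions $\Phi_i=cr^j\varphi_i$, with supports disjoint on $K_k$, such that on $K_k$
$$\Phi_i(z_i)\asymp e_j(N'),\qquad|\partial^\alpha\Phi_i|\le\begin{cases}1,&|\alpha|\le j,\\(N')^{o(1)},&|\alpha|=j+1\le m.\end{cases} \tag{A.4}$$
Under (Poly), use Lemma 5(c) with $k=\lceil16\log N'\rceil$. Under (Exp), take $k=k_*(N')$, and use part (b) if $j=1$ and part (a) otherwise.

Now take $j=m$ and $N'=\lceil N\log^3N\rceil$. A ReLU architecture with $S$ parameters and $M$ hidden layers has pseudo-dimension $O(SM\log S)$ [2]. After restriction to $K_k$, our networks have $S\le CkW^2M$ for every $D$. Their pseudo-dimension on $K_k$ is thus $O(N\log^2N)$, which is less than $N'$. The sign argument in the proof of Theorem 2 gives $\mathcal E\gtrsim e_m(N')\asymp e_m(N)$.

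**Step 4 (Width lower bound for $\rho\ge1$).** Let $\Gamma$ be the first-layer matrix of a network $\phi$, extended by zero columns beyond $D$. Its rank is at most $W$. If $\Gamma v=0$, then $\phi(z+v)=\phi(z-v)$. Consequently,
$$|f(z+v)|\le\|f-\phi\|\quad\text{if }\Gamma v=0,\ z\pm v\in K\text{ and }f(z-v)=-f(z+v). \tag{A.5}$$

Choose disjoint intervals of lengths $a_1i^{-2}$ in $[-a_1,a_1]$. Let $\chi_i$ be rescaled copies of a fixed smooth bump, supported in these intervals and of heights $ci^{-2m}$. For small $c$,
$$f(x)=\sum_{i=1}^{W+1}\chi_i(x_1)\,x_{W+3-i}$$
belongs to $\mathcal C^m$.

For any $\phi$, there is a vector $v$ supported in $\{2,\dots,W+2\}$ with $\Gamma v=0$ and $\max_d|v_d|/a_d=1$. Apply (A.5) at the peak of the bump belonging to a maximizing coordinate. Since $a_{W+3-i}\gtrsim e^{\lambda(i-1)}a_{W+2}$, we obtain
$$\|f-\phi\|\ge\min_ici^{-2m}a_{W+3-i}\gtrsim a_{W+2}\asymp H(W+1).$$

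**Step 5 (Width lower bound in the other cases).** Put $n=W$ under (Poly), and $n=\lceil W^{1-\rho}\rceil$ if $\rho<1$. Take $k$, $z_i$ and $\Phi_i$ from (A.4), with $j=m-1$ and $N'=\lceil n\log^4W\rceil$. Define two sets of coordinates.

- Under (Poly), let $I_0=\emptyset$ and $I=\{W+1,\dots,3W\}$.
- If $\rho<1$, put $W_1=W-\lceil n\log^2W\rceil$, and let $I_0=\{k+2,\dots,W_1\}$ and $I=\{W_1+1,\dots,W+n+k+1\}$.

Write $\underline a=\min_{d\in I}a_d$. In both cases, for large $W$,
$$|I_0\cup I|=W+n,\qquad n\le|I|\le3n\log^2W,\qquad n\underline a\asymp H(W),\qquad\sum_{d\in I}a_d\le W^{-c}.$$

Lemma 6 provides vectors $g_1,\dots,g_{N'}\in[-1,1]^I$. Set
$$f_1(x)=\sum_{i\le N'}\Phi_i(x^{(k)})\,\langle g_i,x_I\rangle.$$
We check that $f_1\in\mathcal C^m$. At each point at most one summand contributes. A derivative involving no coordinate in $I$ is bounded by $(N')^{o(1)}W^{-c}\le1$. A derivative of order one in $x_I$ has order at most $m-1$ in $x^{(k)}$, so it is bounded by one. Derivatives of higher order in $x_I$ vanish.

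Under (Poly), put $f_0=0$. If $\rho<1$, then $a_{k+1}\ge1/W$ for large $W$. We can therefore place disjoint bumps $\chi_d$, $d\in I_0$, in $(0,a_{k+1})$, each with support length $W^{-2}$ and height $\zeta=cW^{-2m}$. Then
$$f_0(x)=\sum_{d\in I_0}\chi_d(x_{k+1})\,x_d$$
belongs to $\mathcal C^m$.

Let $f=(f_0+f_1)/2$, and let $\phi$ be any network of width at most $W$, with error $\varepsilon=\|f-\phi\|$. The space $Y=\{v\in\mathbb R^{I_0\cup I}:\Gamma v=0\}$ has dimension at least $n$. For $v\in Y\cap K$, (A.5) gives
$$\Phi_i(z_i)\,|\langle g_i,v_I\rangle|\le2\varepsilon\quad(i\le N'),\qquad\zeta|v_d|\le4\varepsilon\quad(d\in I_0). \tag{A.6}$$
For the first inequality, take $z=z_i$. For the second, take $z_1$ with its $(k+1)$-st coordinate moved to the peak of $\chi_d$, and use the first inequality to remove the contribution of $f_1$.

Suppose first that $\rho<1$ and $4\varepsilon\ge\zeta a_{W_1}$. Since $a_{W_1}/a_W\gtrsim\exp(\lambda\rho\log^2W)$, we get $\varepsilon\gtrsim H(W)$, which is enough.

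Otherwise, (A.6) shows that $|v_d|<a_d$ for all $v\in Y\cap K$ and $d\in I_0$. This is vacuous under (Poly). By scaling, for every nonzero $v\in Y$, the maximum of $|v_d|/a_d$ is attained in $I$. Hence $v\mapsto v_I$ is injective on $Y$, and $\|v_I\|_\infty\le\underline a$ implies $v\in K$.

Apply Lemma 6 to the image of $Y$ in $\mathbb R^I$. It yields $v\in Y\cap K$ and an index $i$ with $\langle g_i,v_I\rangle\ge cn\underline a$. By (A.4), (A.6) and Lemma 1,
$$\varepsilon\gtrsim n\underline a\,e_{m-1}(N')\asymp H(W)\,e_{m-1}(n_W).$$
The maximum of the three lower bounds is comparable to their sum, which completes the proof. ∎

### Auxiliary lemmas

**Lemma 1 (Rates).** For every admissible sequence, $\prod_d\max\{1,a_d/\eta(N)\}=N$ and $\eta(N)=\eta_{k_*(N)}(N)$. Let $t=\log N\to\infty$ and $u=\log(1/\eta(N))$.

(a) Under (Exp), $u\sim c_\rho t^{\rho/(\rho+1)}$, and the difference is $O(1)$ if $\rho\le1$. Moreover, $D_0\sim k_*\sim(u/\lambda)^{1/\rho}$, $\eta_{D_0}(N)\asymp\eta(N)$, and $H(d)\asymp d^{\max(1-\rho,0)}a_{d+1}$. Under (Poly), $H(d)\asymp d^{1-\beta}$.

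(b) Put $\theta=1/(\rho+1)$ under (Exp) and $\theta=1/2$ under (Poly). Then $e_j(N)=N^{-o(1)}$. If $\log(N'/N)=O(t^\theta)$, then $e_j(N')\asymp e_j(N)$.

*Proof.* The function
$$s\mapsto\prod_d\max(1,a_d/s)=\max_{k\ge0}\prod_{d\le k}(a_d/s)$$
decreases continuously and strictly from $\infty$ to $1$ on $(0,a_1]$. It equals $N$ exactly at $s=\eta(N)$, where the maximum is attained at $k_*$.

The estimates for $H$ follow by integral comparison, or by comparison with a geometric series when $\rho\ge1$. Under (Exp), we have $k_*\sim(u/\lambda)^{1/\rho}$ and
$$t=\sum_d(u+\log a_d)_+=\frac{\rho}{\rho+1}\lambda^{-1/\rho}u^{1+1/\rho}+O(u^{1/\rho}+u).$$
Inverting this relation gives the claims about $u$.

The relations $a_{D_0+1}<2\eta_{D_0+1}$ and $\eta_{D_0+1}^{D_0+1}=\eta_{D_0}^{D_0}a_{D_0+1}$ imply $a_{D_0+1}<4\eta_{D_0}$. Also, $a_d\ge2\eta_{D_0}$ for $d\le D_0$. Therefore $\prod_d\max\{1,a_d/(4\eta_{D_0})\}\le N$, and so $\eta_{D_0}\le\eta\le4\eta_{D_0}$. It follows that $a_{D_0}\ge\eta/2$ and $a_{D_0+1}<4\eta$, which gives $D_0\sim k_*$.

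Part (b) is immediate under (Poly). Under (Exp), it follows from (a) and the inequalities
$$\eta(N)\ge\eta(N')\ge\eta(N)(N/N')^{1/k_*(N)}\qquad(N'\ge N).\qquad∎$$

**Lemma 2 (Choice of parameters).** Suppose that Assumption 1 holds, and fix $b\ge1$. For all large $N$, there are $k\le\log N$, $h\le1$, a grid, and $D_N\le(\log N)^m$ such that
$$\Delta_j+H(D_N)\lesssim e_j(N)\quad(1\le j\le m),\qquad(2^kD_N\log N)^b(G+h^{-b})\le N. \tag{A.7}$$
The implied constant may depend on $b$.

*Proof.* Let $t=\log N$. Under (Poly), take the coarse grid with $k=\lfloor\epsilon t\rfloor$, $h=a_k$ and $D_N=k^m$. Then
$$G\le\prod_{d\le k}(4a_d/a_k)\le C^k(k^k/k!)^\beta\le(Ce^\beta)^k,\qquad\Delta_j+H(D_N)\lesssim k^{j(1-\beta)}.$$
A sufficiently small fixed $\epsilon>0$ gives (A.7).

Under (Exp), take the refined grid with $h=\eta(\bar N)$, where $\bar N=N\exp(-C_1t^\theta)$. Let $k$ and $D_N$ be the least integers with $H(k)\le h$ and $H(D_N)\le h^m$. For every fixed $C_1$, Lemma 1 gives $k\sim k_*(N)\asymp t^\theta$ and $D_N\sim m^{1/\rho}k$. Hence
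$$\Delta_j+H(D_N)\lesssim k^{\mu_j}h^j\asymp e_j(N).$$

Let $s$ count the indices $d\le k$ with $a_d<\sqrt kh$. Since $h<H(k-1)\le Cka_k$, each such index satisfies
$$\min(1,\rho)\,k^{\rho-1}(k-d)\le k^\rho-d^\rho\le C\log k.$$
Thus $s\le1+Ck^{1-\rho}\log k$, and $s\log k=o(k)$. For large $N$,
$$G\le4^kk^{s/2}\prod_d\max(1,a_d/h)\le5^k\bar N.$$
Since $h^{-b}=N^{o(1)}$, a sufficiently large $C_1$ gives (A.7). ∎

**Lemma 3 (Proposition 4.4 of [9], with $s=1$).** Let $w,l\ge1$ be integers, and let $T(i)\in[0,1]$ for $0\le i<w^2l^2$. There is a ReLU network $\phi:\mathbb R\to[0,1]$, of width at most $16(w+1)\lceil\log_2(8w)\rceil$ and depth at most $5(l+2)\lceil\log_2(4l)\rceil$, such that $|\phi(i)-T(i)|\le(wl)^{-2}$ for all these $i$.

The next lemma uses the standard device of carrying the inputs and a running sum through the layers; see [5, 14].

**Lemma 4 (Realization).** There are absolute constants $C_*$ and $C$ with the following property. Let $y\in[-1,1]^q$ be a linear function of the network input, and let $0<\delta\le1$. Any sum of $J$ $(B,G)$-terms in $y$ can be approximated uniformly within $\delta$ by a network of width $W$ and depth $M$, provided that
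$$W\ge q+C_*,\qquad M\ge C_*,\qquad WM\ge CqJ\big\{\sqrt G\log^2(2G)+(JB/\delta)^C\big\}.$$

*Proof.* All constants in this proof are absolute. Put $\tau=\delta/(6JB)$ and $R=\lceil\max(G,1/\tau)^{1/2}\rceil$. We first build a block for one term, allowing it to read $y$ at every layer.

*Weight.* Write $\omega=\prod_iv_i$. This differs from $\exp\{\sum_i\log\max(v_i,\tau)\}$ by at most $\tau$. Each logarithm is $(B/\tau)$-Lipschitz, and we interpolate it piecewise linearly within $\tau/B$. We also interpolate the exponential within $\tau$ on $[B\log\tau,0]$. The resulting $\tilde\omega$ lies in $[0,1]$ and satisfies $|\tilde\omega-\omega|\le3\tau$.

*Table.* Compute $\iota$ exactly. Apply Lemma 3 to the rescaled table, with parameters satisfying $w_0l_0\ge R$. The output $\tilde T$ always lies in $[-B,B]$, and it is within $2B\tau$ of $T(\iota)$ wherever $\omega\ne0$.

*Product.* Approximate $\tilde\omega\tilde T$ within $\tau$, using $4ab=(a+b)^2-(a-b)^2$ and piecewise linear interpolation of the square. The total error of the block is at most $6B\tau=\delta/J$.

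*Size of a block.* Apart from the table, there are four computations: the index, the sum of logarithms, the exponential and the product. Each is an affine combination of at most $(B/\tau)^C$ ReLU units, whose arguments are affine in $y$ and in earlier results. These units can be distributed over successive layers, while $O(1)$ further units carry the partial sum and the earlier results.

It follows that, for a large absolute integer $C_1$, the block fits into any width $w$ and depth $l$ with
$$w,l\ge C_1,\qquad wl\ge S:=C_1\{(B/\tau)^C+R\log^2(2R)\}.$$
To verify this for the table, take $w_0=\min\{R,\lfloor cw/\log w\rfloor\}$ and $l_0=\min\{R,\lfloor cl/\log l\rfloor\}$. For small $c$, Lemma 3 then uses at most half the width and half the depth. If either parameter equals $R$, then $w_0l_0\ge R$. Otherwise $\log w$ and $\log l$ are $O(\log2R)$, and $wl\ge S$ gives the same conclusion.

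*Assembly.* The first layer computes the $q$ nonnegative numbers $y_i+1$, which are carried through all layers. Two more units accumulate the block outputs. This leaves depth $M-1$ and width $W'=W-q-2\ge\max\{C_1,W/(q+3)\}$.

If $W'\ge C_1J$, place the blocks side by side, each with width $\lfloor W'/J\rfloor$. Otherwise, form $\lfloor W'/C_1\rfloor$ columns of width $C_1$. Each column receives at most $4C_1J/W'$ consecutive blocks of depth $\lceil S\rceil$. In both cases the blocks fit once $W'(M-1)\ge CJS$, which follows from the hypothesis. ∎

Part (a) of the next lemma is the radial construction used in [6]. Ridge functions concentrated near a vertex, as in part (c), are used for lower bounds in [3].

**Lemma 5 (Bumps).** Let $N\ge2$ and $k\ge1$ be integers. In each case below, $r\le A$, and there are points $z_1,\dots,z_N\in K_k$ and smooth functions $\varphi_i:\mathbb R^k\to[0,1]$ with $\varphi_i(z_i)=1$. No point of $K_k$ lies in two of their supports, and the stated bounds hold on $K_k$.

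(a) $r=\sqrt k\,\eta_k(N)/6$, and $|\partial^\alpha\varphi_i|\le Cr^{-|\alpha|}$ for $|\alpha|\le m$.

(b) $r=k\eta_k(N)/12$. The first partial derivatives are bounded by $C/r$, and the second by $Ck/r^2$.

(c) $k\ge k_1=\lceil16\log N\rceil$, $r=\frac14\sum_{d\le k}\min(a_d,a_{k_1})$, and $|\partial^\alpha\varphi_i|\le Cr^{-|\alpha|}$ for $|\alpha|\le m$.

*Proof.* The arithmetic–geometric mean inequality gives $k\eta_k\le A$, so $r\le A$ in all cases. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1/2,\infty)$. We take
$$\varphi_i(x)=\chi\Big(\sum_{d\le k}\psi_{i,d}(x_d)\Big).$$
In each case the derivative bounds follow from the chain rule, whose number of terms depends only on $|\alpha|$. Note that $\operatorname{vol}(K_k)=N(2\eta_k)^k$.

(a) A Euclidean ball of radius $2r$ has volume at most $(\sqrt{2\pi e}\,\eta_k/3)^k<(2\eta_k)^k$. A maximal $2r$-separated subset of $K_k$ therefore has at least $N$ points. Take $\psi_{i,d}=(x_d-z_{i,d})^2/r^2$. On the support of $\varphi_i$, its $l$-th derivative is bounded by $2r^{-l}$.

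(b) An $\ell^1$-ball of radius $4r$ has volume at most $(2e\eta_k/3)^k<(2\eta_k)^k$. So there are $N$ points that are $4r$-separated in $\ell^1$. Take
$$\psi_{i,d}=\sqrt{(x_d-z_{i,d})^2/r^2+k^{-2}}-k^{-1}.$$
Then $|\psi_{i,d}'|\le1/r$ and $|\psi_{i,d}''|\le k/r^2$. The support of $\varphi_i$ lies within $\ell^1$-distance $3r/2$ of $z_i$.

(c) Put $b_d=\min(a_d,a_{k_1})$, so that $\sum_{d\le k}b_d=4r\ge k_1a_{k_1}$. For two independent uniform vertices $z,z'$ of $K_k$, Hoeffding's inequality gives
$$\mathbb P(\|z-z'\|_1\le2r)\le\mathbb P\Big(\sum_{d\le k}b_d\mathbf 1_{z_d\ne z'_d}\le r\Big)\le\exp\Big(-\frac{2r^2}{\sum_{d\le k}b_d^2}\Big)\le e^{-k_1/8}\le N^{-2}.$$
Hence there are $N$ vertices at mutual distances greater than $2r$. Take the affine functions $\psi_{i,d}=(a_d-\operatorname{sgn}(z_{i,d})x_d)/r$. On $K_k$, their sum equals $\|x-z_i\|_1/r$, so the supports are disjoint there. ∎

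The last lemma is a finite-sample form of the $\ell^1$-rigidity of random vectors studied in [10, 11]. We give a proof because we need a constant independent of $n/p$.

**Lemma 6 (Rigid vectors).** There are absolute constants $c,C>0$ with the following property. If $1\le n\le p$ and $N\ge Cp\log(2p)$, there exist $g_1,\dots,g_N\in[-1,1]^p$ such that every subspace $Y\subset\mathbb R^p$ of dimension at least $n$ satisfies
$$\max_{i\le N}\ \max_{v\in Y,\ \|v\|_\infty\le1}\langle g_i,v\rangle\ge cn.$$

*Proof.* It suffices to treat $\dim Y=n$. Fix such a subspace, and let $Q=Y\cap[-1,1]^p$. Vaaler's theorem [15] states that $\operatorname{vol}_n(Q)\ge2^n$. Let $Q^\circ$ be the polar of $Q$ in $Y$. The Blaschke–Santaló inequality bounds $\operatorname{vol}_n(Q)\operatorname{vol}_n(Q^\circ)$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/n)^n$. Thus $\operatorname{vol}_n(Q^\circ)\le(\pi e/n)^n$.

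Ball's theorem [1] states that a central section of codimension $n$ of a cube of side one has volume at most $2^{n/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. Hence, for $g$ uniform on $[-1,1]^p$, the orthogonal projection of $g$ onto $Y$ has density at most $2^{-n/2}\le1$. With $\gamma=1/(\pi e^2)$,
$$\mathbb P\Big(\max_{v\in Q}\langle g,v\rangle\le\gamma n\Big)\le\operatorname{vol}_n(\gamma nQ^\circ)\le e^{-n}.$$

Put $\tau=\gamma/(2p)$. The set of $p\times n$ matrices with orthonormal columns has a $\tau$-net, in operator norm, with at most $(3/\tau)^{pn}$ elements. Draw $N>p\log(3/\tau)$ independent copies $g_i$ of $g$. Since $(3/\tau)^{pn}e^{-nN}<1$, there is a realization for which the range of every net matrix $O'$ contains a vector $v'=O'y$ with $\|v'\|_\infty\le1$ and $\langle g_i,v'\rangle>\gamma n$ for some $i$.

Given an arbitrary $Y$ with orthonormal frame $O$, choose $O'$ within $\tau$ of $O$, and put $v=Oy\in Y$. Then $\|v-v'\|_2\le\tau\sqrt p\le1$. Consequently $\|v\|_\infty\le2$ and $\langle g_i,v\rangle\ge\gamma n-\tau p\ge\gamma n/2$. The vector $v/2$ proves the claim with $c=\gamma/4$. ∎
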